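# Multi-depot Multiple TSP: short proofs for the path elimination and comb facets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the polytope of the Multi-Depot Multiple Traveling Salesman Problem (MDMTSP). Benavent and Martínez showed that three families of inequalities specific to several depots define facets of it: path elimination constraints that separate two nonempty groups of depots, H-combs and T-combs. We give a short, self-contained proof of this result. It compares pairs of tight solutions that differ in a few edges, and it uses neither lists of independent solutions nor any theorem on the TSP polytope. One computation on two depots and two sets of clients serves for both kinds of comb, including those with a single tooth.

**Keywords** Multiple depot traveling salesman problem · Facets · Comb inequalities

## 1 Introduction

In the MDMTSP, a set $J$ of clients must be covered by closed routes, each passing through exactly one depot of a set $I$. Every client is visited once, and a depot may host any number of routes.

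The associated polytope was studied by Benavent and Martínez (2013). Their central polyhedral result (Theorems 5, 9, 10 and 12 of that paper) is that path elimination constraints, H-combs and T-combs define facets. The first family goes back to Laporte et al. (1986) and Belenguer et al. (2011), and the other two are their own. Sundar and Rathinam (2014, 2015) take such facets as given and lift them to ring-star and clustered versions of the problem.

The published proofs list linearly independent solutions in blocks. The proof for path elimination has eight blocks and relies on results of Grötschel and Padberg (1979) and Queyranne and Wang (1993). A proof with five blocks covers H-combs with one tooth that has a single client outside the handle. The remaining combs, and a depot lifting theorem needed throughout, are referred to a report (Benavent and Martínez 2011). We have not been able to consult that report, so our comparisons are with the journal article.

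Here we prove the result in full: for both forms of path elimination constraint with two nonempty groups of depots, for H-combs with any odd number of teeth, and for T-combs with any number $t\ge1$ of teeth. We also prove the dimension formula and the depot lifting theorem that the argument needs.

We use the standard indirect method for facets (see Nemhauser and Wolsey 1988). Reading coefficients as distances, and inserting a node into an edge at no extra length, are ideas from the graphical TSP (Cornuéjols et al. 1985; Naddef and Rinaldi 1993). The reduction by depot lifting is due to Benavent and Martínez. The simplification comes from the fact that a tight solution can be broken into small routes, which can then be modified independently of each other.

Section 2 fixes the notation, Sect. 3 contains the proofs, and Sect. 4 concludes.

## 2 Notation and formulation

Let $p=|I|\ge1$, $q=|J|\ge1$ and $V=I\cup J$. The edge set $E$ consists of all pairs of nodes that include a client. A *solution* is identified with the vector $x\in\mathbb R^E$ that counts how often each edge is traveled. A route with one client is a *return trip* and travels its edge twice. Let $P=P_{(I,J)}$ be the convex hull of the solutions.

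As usual, $(A:B)$ is the set of edges between $A$ and $B$, $\gamma(A)$ is the set of edges inside $A$, $\delta(A)=(A:V\setminus A)$, and $x(D)=\sum_{e\in D}x_e$. Every solution satisfies

$$x(\delta(j))=2\qquad\forall j\in J. \tag{1}$$

Let $j\neq l$ be clients, let $\emptyset\ne I'\subsetneq I$ and $S\subseteq J\setminus\{j,l\}$, and put $T=S\cup\{j,l\}$ and $b(x)=x(I':j)+x(I\setminus I':l)$. The *path elimination constraints* are

$$b(x)+2x(\gamma(T))\le 2|S|+3\qquad\text{if }S\ne\emptyset, \tag{2}$$

$$b(x)+3x_{jl}\le4\qquad\text{if }S=\emptyset. \tag{3}$$

Routes are written as sequences, such as $(d\,j\,S\,d)$. A set in a sequence stands for its clients in an arbitrary order, which is kept the same when two solutions are compared. To *insert* $w$ into an edge $(u,v)$ of a route is to replace one traversal of that edge by $(u,w)$ and $(w,v)$.

## 3 The MDMTSP polyhedron

The solutions in a face $F$ are called *tight*, and $F$ *uses* an edge if some tight solution travels it. For $F\ne\emptyset$ let

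$$W(F)=\{f\in\mathbb R^E: fx\text{ is constant on }F\},$$

so that $\dim W(F)=|E|-\dim F$. We call $fx$ the *weight* of $x$.

**Theorem 1** *We have $\dim P=|E|-q$. Hence a nonempty proper face $F$ is a facet if and only if $\dim W(F)\le q+1$. In particular, it is a facet if there are $q+1$ edges such that the only $f\in W(F)$ vanishing on them is $f=0$.*

*Proof* Fix a depot $d$. The equations (1) are independent, because $(d,j)$ occurs only in the equation of $j$. Thus $\dim W(P)\ge q$. Conversely, let $f\in W(P)$ vanish on the $q$ edges at $d$, and serve every client by a return trip from $d$. Moving the trip of $j$ to another depot $i$ gives $f_{ij}=0$. Joining the trips of $j$ and $k$ gives $f_{jk}=0$. So $f=0$, and $\dim W(P)=q$. □

If two depots have different coefficients at some client, moving a return trip between them changes the left-hand side of the inequality, so the face is proper. This applies to all the inequalities of Sects. 3.2 and 3.4.

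### 3.1 Depot lifting

To *copy* a depot $d$ in an inequality is to add a new depot $d'$ and give each edge $(d',j)$ the coefficient of $(d,j)$.

**Theorem 2** *Let $p\ge2$ or $q\ge3$. Suppose that an inequality defines a facet $F$ of $P$ that uses every depot edge. After a depot is copied, it again defines a facet that uses every depot edge.*

*Proof* Moving routes between $d$ and $d'$ does not change the left-hand side. So the new inequality is valid, and its face $F'$ is proper and uses every depot edge. Restriction to the old edges maps $W(F')$ into $W(F)$. By Theorem 1, it suffices to show that this map is injective.

Let $f\in W(F')$ vanish on the old edges, and put $g_j=f_{d'j}$. Suppose that a solution in $F$ has a route at $d$ with end clients $j,k$, where $j=k$ for a return trip. Moving this route to $d'$ gives

$$g_j+g_k=0. \tag{4}$$

Hence $L(x)=\sum_j g_jx_{dj}$ vanishes on $F$. Since $F$ is a facet, we may assume that $L\ge0$ on $P$, changing the sign of $f$ if necessary.

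Suppose that some $g_j<0$. If $p\ge2$, serve $j$ from $d$ and all other clients from another depot. Then $L<0$, a contradiction. If $p=1$, a single route with ends $j,k$ shows that $g_k\ge-g_j>0$ for every $k\ne j$. By (4), every solution in $F$ is then a single route with $j$ as an end. As $q\ge3$, this puts $F$ strictly inside the proper face $x(\delta(d))=2$, again a contradiction.

Therefore $g\ge0$. Since $L=0$ on $F$ and $F$ uses every edge at $d$, we get $g=0$. □

### 3.2 Path elimination constraints

**Theorem 3** *For $\emptyset\ne I'\subsetneq I$, inequalities (2) and (3) are valid and define facets of $P$.*

*Proof* A solution induces some number $k$ of disjoint paths on $T$, and $x(\gamma(T))=|T|-k$. Always $b\le4$. If $k=1$, then $b\le1$, since otherwise one route would join a depot of $I'$ to a depot outside $I'$. This proves (3). Inequality (2) reads $b\le2k-1$. It also holds for $k\geq2$, because $b=4$ isolates both $j$ and $l$, which forces $k\ge3$ when $S\ne\emptyset$.

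By Theorem 2 we may take $I'=\{d\}$ and $I\setminus I'=\{h\}$, provided that the face $F$ uses every depot edge. The tight solutions below do travel all these edges. Let $f\in W(F)$ vanish on the $q$ edges at $d$ and on $(h,l)$. Unless otherwise stated, the clients outside $T$ are served by return trips from $d$.

The routes $(d\,j\,S\,d)$ and $(h\,l\,h)$ give a tight solution. It stays tight when $l$ leaves its return trip and is inserted into any edge of the first route except the initial one. The same holds with $(d,j)$ and $(h,l)$ interchanged. Hence

$$f_{uv}=f_{ul}+f_{lv}\quad\text{for each non-initial edge }(u,v)\text{ of }(d\,j\,S\,d), \tag{5}$$

$$f_{uv}=f_{uj}+f_{jv}\quad\text{for each non-initial edge }(u,v)\text{ of }(h\,l\,S\,h). \tag{6}$$

If $S=\emptyset$, then (5) gives $f_{jl}=0$. Otherwise let $s,s'$ range over $S$. Applying (5) to $(s,d)$ and then to $(s,s')$ gives $f_{sl}=0$ and $f_{ss'}=0$. Applying (5) to $(j,s)$ and (6) to $(l,s)$ gives $f_{js}=f_{jl}=-f_{js}$. In both cases $f$ vanishes on $\gamma(T)$. Comparing $(d\,j\,S\,l\,d)$ with $(h\,j\,S\,l\,h)$ gives $f_{hj}=0$, and then (6) applied to $(s,h)$ gives $f_{sh}=0$.

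Finally, let $o,o'\in J\setminus T$. All edges at these clients have coefficient zero. Moving the trip of $o$ to $h$ gives $f_{ho}=0$, and joining the trips of $o$ and $o'$ gives $f_{oo'}=0$. Every $v\in T$ can be made the last client of one of the routes $(d\,j\,S\,l\,d)$, $(d\,j\,l\,S\,d)$, $(h\,l\,S\,j\,h)$. Each of them gives a tight solution and closes with an edge of coefficient zero. Inserting $o$ into that edge gives $f_{vo}=0$. Thus $f=0$, and Theorem 1 applies. □

### 3.3 TSP derived inequalities

The next result is Theorem 7 of Benavent and Martínez (2013), and the short deduction from depot lifting is theirs. We include it for completeness and do not use it later. It relies on one outside fact: the TSP polytope on $n\ge3$ nodes has dimension $\binom n2-n$ (Grötschel and Padberg 1979).

**Theorem 4** *Let $q\ge3$ and $d\in I$. Let $ax\ge a_0$ define a facet of the TSP polytope on $J\cup\{d\}$, other than a facet $x_e\ge0$. Suppose that $a$ satisfies the triangle inequality and that $a_{kl}=a_{kd}+a_{dl}$ for two distinct clients $k,l$, as holds in tight triangular form. Then copying $d$ to all the other depots gives a facet of $P$.*

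*Proof* Take first $I=\{d\}$. Joining two routes does not increase $ax$, so the inequality is valid. The tight tours travel every edge and span an affine space of dimension $|E|-q-2$, on which $x(\delta(d))=2$. In a tight tour through $(k,l)$, replace that edge by $(k,d)$ and $(d,l)$. The result is a tight solution with $x(\delta(d))=4$. The face, which is proper, therefore has dimension $|E|-q-1$. Now apply Theorem 2. □

### 3.4 Comb inequalities for the MDMTSP

A *comb* consists of a handle $H\subseteq V$ and pairwise disjoint teeth $T_1,\dots,T_t\subseteq V$, $t\ge1$, such that all the sets $A_i=T_i\cap H$ and $B_i=T_i\setminus H$ are nonempty. Put

$$ax=x(\delta(H))+\sum_{i=1}^t x(\delta(T_i)).$$

- In an *H-comb*, $t$ is odd, the teeth contain no depot, and there are depots both inside and outside $H$. Its inequality is $ax\ge3t+1$.
- In a *T-comb*, $H$ contains no depot, every tooth contains a depot, some depot lies in no tooth, and $A_0=H\setminus\bigcup_iT_i$ is nonempty. Its inequality is $ax\ge2t+2$.

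For any two nodes, depots included, let $a(u,v)$ be the number of sets among $H,T_1,\dots,T_t$ that contain exactly one of them. Then $ax$ is the total *length* of $x$ for this distance. A *region* is a class of nodes at distance zero from each other.

Depots in the same region are copies of each other. By Theorem 2, we may assume that each region contains at most one depot, provided we also show that the face $F$ uses every depot edge. Call a client *free* if its region contains a depot, and *bound* otherwise. Each client $v$ is given a *home* depot $\bar v$, and $(v,\bar v)$ is its *home edge*. The home of a free client is the depot of its region. The bound clients are treated as follows.

- An H-comb now has two depots, $d\in H$ and $h\notin H$. The bound clients are those of the sets $A_i$, with home $d$, and those of the sets $B_i$, with home $h$.
- A T-comb now has a depot $d_0$ outside the comb and a depot $d_i\in B_i$ for each $i\ge1$. The bound clients are those of $A_0,\dots,A_t$, and the home of $A_i$ is $d_i$.

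In both cases every depot is the home of some bound client, and

$$a(r,u)=a(r,\bar u)+1\qquad\text{for every depot }r\text{ and bound client }u. \tag{7}$$

A tight solution is *plain* if every free client is on a return trip from its home. These trips have length zero, and we omit them when describing plain solutions.

In the next two lemmas, $F$ is the face of a valid comb inequality of either kind, and $f\in W(F)$ vanishes on the $q$ home edges. The first lemma contains the main computation, and the second disposes of the free clients.

**Lemma 1** *Let $A,B$ be regions of bound clients with homes $d,h$, such that $a(A,B)=1$ and $a(d,B)=a(h,A)=2$. Suppose that a plain solution contains the routes $(d\,A\,d)$ and $(h\,B\,h)$. Then there is a number $c$ such that*

$$f=c\ \text{ on }(A:B),\qquad f=-c\ \text{ on }(d:B)\cup(h:A),\qquad f=2c\ \text{ on }\gamma(A)\cup\gamma(B).$$

*Moreover, every edge between $\{d,h\}$ and $A\cup B$ occurs in a plain solution.*

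*Proof* The two routes have total length 4, in any order of $A$ and $B$. So do $(d\,A\,B\,d)$ and $(h\,B\,A\,h)$, and either may replace them. This proves the last assertion.

Let $A$ end at $u$, and let $B$ run from $v$ to $w$. The first replacement gives $f_{uv}+f_{wd}=0$. Thus $f_{uv}$ does not depend on $u\in A$. By symmetry it does not depend on $v\in B$ either. Call it $c$. Then $f=-c$ on $(d:B)$ and, by symmetry, on $(h:A)$.

Given distinct $u,u'\in A$, make them consecutive in $(d\,A\,d)$ and place all of $B$ between them. This route also has length 4, so $f_{uu'}=2c$. The same argument applies to $B$. □

**Lemma 2** *Suppose that every edge from a depot to a bound client occurs in a plain solution, and that $f$ vanishes on all edges with no free end. Then $f=0$, and $F$ uses every depot edge.*

*Proof* Let $v$ be free, $r$ a depot and $u$ bound, with $a(r,v)+a(v,u)=a(r,u)$. In a plain solution containing $(r,u)$, take $v$ off its return trip and insert it into that edge. The result is tight, so $f_{rv}+f_{vu}=0$.

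Taking $r=\bar v$ gives $f_{vu}=0$ for every bound $u$. By (7), we may also take any depot $r$ and a bound $u$ with home $\bar v$. This gives $f_{rv}=0$ and a tight solution containing $(r,v)$. Any other free client $w$ with home $r$ can be inserted into this last edge at no extra length, which gives $f_{wv}=0$. □

#### 3.4.1 H-comb inequalities

**Theorem 5** *For every odd $t\ge1$, the H-comb inequality $ax\ge3t+1$ is valid and defines a facet of $P$.*

*Proof* Validity follows from the usual parity argument. Each of $A_i,B_i,T_i$ is a nonempty set of clients, so its cut is crossed at least twice. If $x(A_i:B_i)=0$, the cut of $T_i$ is crossed at least four times. Hence $x(\delta(T_i))+x(A_i:B_i)\ge3$. The sets $(A_i:B_i)$ are disjoint parts of $\delta(H)$, so $ax\ge3t$. Finally, $ax$ is even and $t$ is odd.

Let $f\in W(F)$ vanish on the home edges and on one edge of $(A_1:B_1)$. Serve any one tooth $T_i$ by $(d\,A_i\,d)$ and $(h\,B_i\,h)$, of total length 4. Pair off the other teeth arbitrarily, and serve each pair $\{k,m\}$ by

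$$(d\,A_k\,B_k\,B_m\,A_m\,d)\qquad\text{or}\qquad(h\,B_k\,A_k\,A_m\,B_m\,h),$$

each of length 6. The total is $3t+1$, so this is a plain solution. Lemma 1 therefore applies to each pair $A_i,B_i$ and gives constants $c_i$, with $c_1=0$.

Now let $i\ne k$, $u\in T_i$ and $v\in A_k$. Serve $T_i$ by $(d\,A_i\,B_i\,d)$ with $u$ as an end, and serve $T_k$ by a pair route from $d$ that starts at $v$. Since $a(u,v)=a(u,d)+a(d,v)$, joining these two routes by the edge $(u,v)$ preserves tightness. This and the symmetric argument at $h$ give

$$f_{uv}=f_{ud}\quad(u\in T_i,\ v\in A_k),\qquad\quad f_{uv}=f_{uh}\quad(u\in T_i,\ v\in B_k). \tag{8}$$

Both formulas apply to an edge between $B_1$ and $A_k$, $k\neq1$. The first gives it the weight $-c_1$, and the second the weight $-c_k$. So every $c_k$ is zero. By Lemma 1 and (8), $f$ vanishes on all edges with no free end. Lemma 2 and Theorem 1 complete the proof. □

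#### 3.4.2 T-comb inequalities

**Theorem 6** *For every $t\ge1$, the T-comb inequality $ax\ge2t+2$ is valid and defines a facet of $P$.*

*Proof* Given a solution, choose a route $R_i$ meeting $A_i$ for each $i=0,\dots,t$. Since $H$ contains no depot, each $R_i$ crosses $\delta(H)$ at least twice. For $i\ge1$, either $R_i$ crosses $\delta(T_i)$ at least twice, or it stays inside $T_i$ and so differs from every other $R_k$. Thus each index contributes two crossings that are not counted for any other index, and $ax\ge2t+2$.

Let $f\in W(F)$ vanish on the home edges and on one edge of $(A_0:A_1)$. The routes $(d_i\,A_i\,d_i)$, $i=0,\dots,t$, each of length 2, form a plain solution. Lemma 1 applies to $A_0,A_i$ for each $i\ge1$ and gives constants $c_i$, with $c_1=0$.

Let $i,k\ge1$ be distinct, and let $u\in A_i$ and $v\in A_k$. The three routes serving $A_0,A_i,A_k$ may be replaced by either of

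$$(d_0\,A_0\,A_i\,A_k\,d_0),\qquad(d_i\,A_i\,A_0\,A_k\,d_i),$$

since each has length 6. The first, with $u,v$ consecutive, gives $c_i+f_{uv}-c_k=0$. Interchanging $i$ and $k$ shows that $f_{uv}=0$ and $c_i=c_k$. So every $c_i$ is zero. The second route, with $v$ last, travels the edge $(v,d_i)$ and gives $f_{vd_i}=0$.

Together with Lemma 1, this shows that $f$ vanishes on all edges with no free end, and that every depot edge among them occurs in a plain solution. Lemma 2 and Theorem 1 complete the proof. □

## 4 Conclusions

Theorems 3, 5 and 6 establish the facet property for the three multi-depot families of Benavent and Martínez (2013), using only the definition of a solution and elementary facts about polytopes. For combs, the proof rests on Lemma 1, and further teeth are linked by joining two or three routes. In particular, an H-comb with one tooth needs no condition beyond its definition to define a facet.
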